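# ON POSTERIOR CONSISTENCY IN THE BAYESIAN MULTI-INDEX ADDITIVE MODEL: A SHORT PROOF WITH A CORRECTED RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang (2022) states a rate of posterior consistency for the Bayesian multi-index additive model (BMIAM) with $m$ B-splines per ridge function. We give a short, self-contained proof of a corrected form of this theorem, for the ordinary posterior with unknown error variance. We assume Gaussian errors, a fixed design, equally spaced knots, fixed numbers of covariates and indexes, and a rate that tends to zero. For bounded covariates and smooth ridge functions, the squared prediction error is at most of the order of the squared spline bias plus $\{m\log(2+n/m^2)+\log n\}/n$. The main observation is that the residual of a posterior draw is nearly orthogonal to its error. Liang's rate follows whenever the squared bias and $m\log(2+n/m^2)/n$ are at most of the order of his squared rate. The theorem as printed has neither condition and is false: examples with one index and two covariates show that neither can be dropped.

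## CHAPTER 1. INTRODUCTION

Index models reduce the dimension of a regression problem by letting the response depend on a few linear combinations of the covariates. Their additive form is the projection pursuit model of Friedman & Stuetzle (1981),

$$Y_i=f_1(X_i'\beta_1)+\cdots+f_D(X_i'\beta_D)+\xi_i,\qquad i=1,\dots,n, \tag{1.0-1}$$

where $X_i\in\mathbb R^p$, the indexes $\beta_d$ are unit vectors, and the ridge functions $f_d$ are unknown.

For a single index, Antoniadis et al. (2004) gave a Bayesian B-spline method, and Choi et al. (2011) and Dhara et al. (2020) studied posterior consistency under Gaussian process priors. Liang (2022) treated several indexes, using uniform priors on spherical coordinates and the random walk prior of Lang & Brezger (2004) on the spline coefficients. His Theorem 1 asserts that the posterior of the regression function contracts at a rate $\epsilon_n$ with $n\epsilon_n^2\asymp m+(\log n)^{D(p-1)+1}$. His argument estimates the prior mass near the truth and then invokes a general theorem of Bhattacharya et al. (2019). It therefore concerns a fractional posterior, and it treats the variance as known.

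Fractional and Gibbs posteriors are convenient because prior mass alone controls them; see Steffen (2023) for multi-index models and Nguyen et al. (2026) for shallow networks. The ordinary posterior is usually handled by constructing tests (Ghosal et al., 2000; Ghosal & van der Vaart, 2007). Bach & Klein (2021) do this for penalized splines without an index. Lim et al. (2023) combine tests with an entropy bound and a separate lemma on the posterior of the variance.

In this article we treat the ordinary posterior of the BMIAM directly. Let $g_0$ be the true mean vector, $g$ a posterior draw, $h=g-g_0$ its error, and $\xi$ the noise. Then

$$\|h\|^2=\langle \xi,h\rangle+\langle g-Y,h\rangle. \tag{1.0-2}$$

The first term is small because, for fixed indexes, $h$ lies in a space of dimension at most $Dm+1$. The second is small because a posterior draw behaves as if it had generated the data, in which case $g-Y$ would point in a uniformly random direction. This holds whatever the variance is. We need no tests, no covering of the spline coefficients, no posterior bound on the variance, and no general contraction theorem. For the fractional posterior considered in Liang's proof, the argument reduces to one prior mass estimate and one Gaussian integral (Remark 1).

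We do not prove Liang's statement exactly as printed, because it is false. His proof assumes tacitly that the spline bias is smaller than the rate. It also bounds the prior probability of an $m$-dimensional cube using the side length in place of the volume. Theorem 1 below is the corrected statement. For bounded covariates and $\epsilon_n\to0$, Corollary 1 recovers the printed rate under two explicit conditions, and Theorem 2 shows that neither condition can be removed.

Several ingredients are known. Lemma 2 is the usual lower bound on the marginal likelihood (Schwartz, 1965; Ghosal et al., 2000), phrased for the joint law of parameter and data in the spirit of the remote contiguity of Kleijn (2021). Its use for lower bounds follows Castillo (2008). Identity (1.0-2) is a posterior analogue of the basic inequality for least squares (van de Geer, 2000). Integrating out the smoothing variance is Liang's device. An unavoidable logarithmic loss is also known for sieve priors (Arbel et al., 2013).

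Chapter 2 describes the model and states the results, and Chapter 3 discusses them. The proofs are in the appendix. The proof of the main theorem is Appendix A.

## CHAPTER 2. BAYESIAN MULTI-INDEX ADDITIVE MODEL

### 2.1 Model Representation and Parametrization

The design is fixed, $L=\max_i\|X_i\|>0$, and

$$Y=g_0+\xi,\qquad \xi\sim\mathcal N_n(0,\sigma_0^2I_n),\qquad g_{0,i}=\sum_{d=1}^Df_d(X_i'\beta_d^0).$$

The numbers $p\ge2$, $D\ge1$ and $\sigma_0>0$ are fixed. As in Liang's theorem, the intercept is omitted; Remark 2 restores it. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_{2,n}^2=\|v\|^2/n$.

#### 2.1.1 Hyper-Spherical Parametrization of Index Parameters

Write $\beta_d=T(\theta_d)$, where $T$ is the hyper-spherical coordinate map. Each angle ranges over a closed interval of length $\pi$: the first over an interval with a fixed center, and the others over $[-\pi/2,\pi/2]$. Thus $\theta=(\theta_1,\dots,\theta_D)$ ranges over a cube $\Theta$ of dimension

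$$q=D(p-1).$$

Every unit vector has the form $\pm T(\theta_d)$, and each partial derivative of $T$ has norm at most one.

#### 2.1.2 B-spline Representation

Fix a degree $b\ge1$. Let $B=(B_1,\dots,B_m)'$ be the B-spline basis on $[-L,L]$ with $m-b$ knot intervals of length $\Delta=2L/(m-b)$. The number $m$ may depend on $n$. For $\eta=(\eta_1,\dots,\eta_D)\in\mathbb R^{Dm}$, define

$$g_{\theta,\eta}=\Big(\sum_{d=1}^DB\big(X_i'T(\theta_d)\big)'\eta_d\Big)_{i\le n},\qquad S(\eta)=\sum_{d=1}^D\sum_{j=2}^m(\eta_{d,j}-\eta_{d,j-1})^2 .$$

We use three textbook properties of a spline $s=B'a$ (de Boor, 2001, Chapters IX and X).

- **P1.** The $B_j$ are nonnegative and sum to one.
- **P2.** The function $s$ is Lipschitz with constant $(b/\Delta)\max_j|a_j-a_{j-1}|$.
- **P3.** On each knot interval, $b+1$ consecutive B-splines are active (not identically zero), and they form a basis of the polynomials of degree at most $b$. By Lagrange interpolation, their coefficients are therefore bounded in absolute value by $C_b\max_i|s(t_i)|$, for any $b+1$ points $t_i$ of that interval that are at least $\Delta/(4b+8)$ apart.

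Only P1 and P2 are needed for Theorem 1.

The knots are symmetric about zero, so changing the sign of an index only reverses the order of its coefficients. We may therefore write

$$g_0=g_{\theta^0,\eta^0}+\delta,\qquad \theta^0\in\Theta,$$

where $\eta^0$ holds the coefficients of the approximating splines and $\delta$ is the bias.

### 2.2 Likelihood Function and Prior Distributions

Given $\lambda=(\theta,\eta,\sigma)$, the response has the $\mathcal N_n(g_{\theta,\eta},\sigma^2I_n)$ density $p_\lambda$. The true density is $p_0$, with expectation $\mathbb E_0$. The prior $\Pi$ is that of Liang (2022), in its random walk form. The blocks $\theta,\sigma,\eta_1,\dots,\eta_D$ are independent, with

$$\theta\sim U(\Theta),\qquad \sigma^2\sim IG(a_\sigma,b_\sigma),\qquad \tau_d^2\sim IG(a_\tau,b_\tau).$$

Given $\tau_d$, the middle coefficient $\eta_{d,\lceil m/2\rceil}\sim\mathcal N(0,\sigma_\eta^2)$ and the increments $\eta_{d,j}-\eta_{d,j-1}\sim\mathcal N(0,\tau_d^2)$ are independent. All hyperparameters are fixed and positive. We abbreviate $g=g_{\theta,\eta}$ and $h=g-g_0$.

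### 2.3 Posterior Consistency of Model Prediction

Liang works under the following conditions.

**Assumptions:**

- **A1.** $\|B(x)\|_1=O(m)$ on $(-L,L)$.
- **A2.** $\|\eta^0\|_\infty$ is at most a fixed fraction of a nondecreasing sequence $W$.
- **A3.** The ridge functions have $\kappa\ge1$ continuous derivatives, and the splines $B'\eta_d^0$ approximate them uniformly on $[-L,L]$ with error $O(m^{-\kappa})$.
- **B1–B3.** The model is identifiable in the following sense. Each $f_d(0)=0$, the indexes are linearly independent, and at most one ridge function is quadratic. At most one is linear, and its index is orthogonal to the others.

His conclusion is that, for some constant $M$,

$$\mathbb E_0\,\Pi\big(\|g-g_0\|_{2,n}^2\le M\epsilon_n^2\mid Y\big)\to1, \tag{2.3-1}$$

where

$$n\epsilon_n^2=(\log n)^{q+1}+\log\frac{(2\pi)^{m/2}\sqrt m\,(b_\tau+m/2)^{a_\tau+m/2}}{(m/2)!}.$$

By Stirling's formula, the last term is $\frac m2\log(2\pi e)+a_\tau\log m+O(1)$. Hence

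$$n\epsilon_n^2\asymp m+(\log n)^{q+1}. \tag{2.3-2}$$

Our main result needs none of the assumptions above, since it displays the dependence on the truth explicitly.

**Theorem 1.** *In the setting of Sections 2.1 and 2.2, let $W_0=\|\eta^0\|_\infty$, $S_0=S(\eta^0)$ and*

$$K_n=\|\delta\|^2+W_0^2+\log n+m\log\big\{(2+S_0)(1+n/m^2)\big\}.$$

*If $K_n/n\to0$, then*

$$\mathbb E_0\,\Pi\big(\|g-g_0\|_{2,n}^2\le MK_n/n\mid Y\big)\to1,$$

*where $M$ depends only on $p$, $D$, $b$, $\sigma_0$ and the hyperparameters.*

In particular, (2.3-1) holds whenever $\epsilon_n\to0$ and $K_n=O(n\epsilon_n^2)$. For bounded covariates this condition takes a simple form.

**Corollary 1.** *Let the ridge functions be fixed, let $L$ be bounded, and assume* **A3**. *Then*

$$K_n\asymp\|\delta\|^2+m\log(2+n/m^2)+\log n .$$

*Consequently, if $\epsilon_n\to0$, then (2.3-1) holds under the two conditions*

- **C1.** $\|\delta\|_{2,n}=O(\epsilon_n)$;
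- **C2.** $m\log(2+n/m^2)=O(n\epsilon_n^2)$.

Condition **C1** is the one used tacitly in Liang's proof. Condition **C2** holds when $m=O((\log n)^q)$, which includes fixed $m$. It also holds when $m\ge c\sqrt n$ for some $c>0$, and then **C1** is automatic. Under the assumptions of the corollary, the choice $m\asymp(n/\log n)^{1/(2\kappa+1)}$ gives the squared rate $(\log n/n)^{2\kappa/(2\kappa+1)}$.

### 2.4 Sharpness of the Rate

**Theorem 2.** *Let $D=1$ and $p=2$, with any degree $b\ge1$. In each case below there are a fixed smooth ridge function and designs with $L=1$ that satisfy* **A1–A3** *and* **B1–B3** *and have the stated property for some $c>0$.*

*(a) If $m$ is fixed, then for large $n$ we have $\|g-g_0\|_{2,n}\ge c$ for every $(\theta,\eta)$.*

*(b) If $\Lambda=\log(n/m^2)\to\infty$ and $m\Lambda/\log n\to\infty$, then $\delta=0$ for large $n$ and*

$$\mathbb E_0\,\Pi\big(\|g-g_0\|_{2,n}^2<c\,m\Lambda/n\mid Y\big)\to0 .$$

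In part (a), **C2** holds but (2.3-1) fails, so **C1** cannot be dropped. Part (b) matches the upper bound of Corollary 1.

If **C2** fails for a sequence $m=m_n$, then along a subsequence $m\log(2+n/m^2)/\{m+(\log n)^2\}\to\infty$. Part (b) applies along that subsequence and contradicts (2.3-1). So for $D=1$ and $p=2$, condition **C2** describes exactly the sequences $m=o(n)$ for which the printed rate is valid for all bounded designs satisfying **A3** and **C1**. In particular, (2.3-1) can fail with no bias at all when $m\asymp n^{1/(2\kappa+1)}$.

## CHAPTER 3. DISCUSSION

The proof of Theorem 1 uses three features of the BMIAM. The mean is linear in the coefficients once the indexes are fixed. It is Lipschitz in a fixed number of angles, with a constant controlled by the roughness $S(\eta)$. Finally, the roughness has a finite prior moment of some positive order. Identifiability plays no part, because the loss involves only the fitted values.

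The logarithm in Theorem 2(b) arises because the index can act as a model size. A direction along which most covariates project into a few knot intervals leaves most coefficients unconstrained, and the posterior may prefer that direction even though it fits worse. Our example uses an irregular design. Additional regularity conditions on the design may remove the logarithm, but Liang's theorem contains no such condition, and we have not pursued this question.

## APPENDIX A. PROOF OF THEOREM 1

Throughout, $n\ge3$. The positive constants $c$ and $C$ may change from line to line and depend only on $p,D,b,\sigma_0$ and the hyperparameters. From P1, P2 and $\|X_i\|\le L$,

$$\|g_{\theta,\eta}-g_{\theta,\tilde\eta}\|\le D\sqrt n\,\|\eta-\tilde\eta\|_\infty,\qquad \|g_{\theta,\eta}-g_{\tilde\theta,\eta}\|\le Cm\sqrt{nS(\eta)}\,\|\theta-\tilde\theta\|_\infty. \tag{A.1}$$

**Lemma 1.** $\Pi(\|h\|^2\le CK_n)\ge e^{-CK_n}$.

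*Proof.* After $\tau_d$ is integrated out, any $\ell$ increments of $\eta_d$ have the joint density

$$x\mapsto\frac{b_\tau^{a_\tau}\,\Gamma(a_\tau+\ell/2)}{(2\pi)^{\ell/2}\,\Gamma(a_\tau)}\,\big(b_\tau+\|x\|^2/2\big)^{-a_\tau-\ell/2}. \tag{A.2}$$

Take $\ell=m-1$ and multiply by the normal density of the middle coefficient. Stirling's formula gives $\Gamma(a_\tau+\ell/2)\ge m^{m/2}e^{-Cm}$, so the prior density of $\eta$ is at least

$$m^{Dm/2}\exp\big\{-C\|\eta\|_\infty^2-Cm\log(2+S(\eta))\big\}. \tag{A.3}$$

Consider the box

$$\|\eta-\eta^0\|_\infty\le r=\min\big(\sqrt{m/n},\,1/\sqrt m\big),\qquad \|\theta-\theta^0\|_\infty\le\rho=\frac1{m\sqrt{n(1+S_0)}}.$$

On it, (A.1) gives $\|h\|\le D\sqrt m+C+\|\delta\|\le C\sqrt{K_n}$. Also $\|\eta\|_\infty\le W_0+1$ and $S(\eta)\le2S_0+8D$. By (A.3), the prior probability of the box is at least

$$(\rho/\pi)^q\,(mr^2)^{Dm/2}\exp\{-CW_0^2-Cm\log(2+S_0)\}.$$

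Since $mr^2\ge(1+n/m^2)^{-1}$, this is at least $e^{-CK_n}$. □

Let $Q$ be the joint law of $(\lambda,Y)$ when $\lambda\sim\Pi$ and $Y\mid\lambda\sim p_\lambda$. The next lemma says that an event that is very rare under $Q$ is also rare for a posterior draw based on the true data.

**Lemma 2.** *There is a constant $A>0$, depending only on $\sigma_0,a_\sigma,b_\sigma$, with the following property. If $K\ge\log n$ and $\Pi(\|h\|^2\le K)\ge e^{-K}$, then for every measurable set $E$,*

$$\mathbb E_0\,\Pi\big((\lambda,Y)\in E\mid Y\big)\le\sigma_0^2/K+e^{AK}Q(E).$$

*Proof.* Let $U=\{\|h\|^2\le K,\ 1\le\sigma^2/\sigma_0^2\le1+1/n\}$, so that $\Pi(U)\ge ce^{-K}/n\ge ce^{-2K}$. On $U$,

$$\log\frac{p_\lambda}{p_0}(Y)\ge-\frac12+\frac{2\langle\xi,h\rangle-K}{2\sigma_0^2}.$$

Let $\bar h$ be the prior mean of $h$ given $U$. As $\|\bar h\|^2\le K$, Chebyshev's inequality gives $\langle\xi,\bar h\rangle\ge-K$ with probability at least $1-\sigma_0^2/K$. On that event, Jensen's inequality on $U$ gives $\int(p_\lambda/p_0)(Y)\,d\Pi\ge e^{-AK}$. The posterior probability is then at most

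$$e^{AK}\int 1_E(\lambda,Y)\,\frac{p_\lambda}{p_0}(Y)\,d\Pi .$$

By Fubini's theorem, the last integral has expectation $Q(E)$. □

*Proof of Theorem 1.* By Lemma 1, we can take $K$ to be a constant multiple of $K_n$ such that Lemma 2 applies and $K\ge m$.

**Step 1: The posterior draw.** Put $\alpha=\min(a_\tau,1)/2$, $R=e^{(A+2)K/\alpha}$ and $t=\sqrt{2(A+1)K/n}$. Consider the two inequalities

$$S(\eta)\le R,\qquad \langle g-Y,h\rangle\le t\,\|g-Y\|\,\|h\|. \tag{A.4}$$

Under $Q$, we have $\mathbb E S^\alpha\le\sum_d m^\alpha\,\mathbb E\tau_d^{2\alpha}\le Cm$. By Markov's inequality, the first inequality fails with probability at most $Ce^{-(A+1)K}$.

Under $Q$ and given $\lambda$, the vector $h$ is fixed and the direction of $g-Y$ is uniform on the sphere. A coordinate of a uniform unit vector is symmetric, and its moment of order $2j$ is

$$\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)},$$

which is at most that of $\mathcal N(0,1/n)$. By Chernoff's bound, the second inequality fails with probability at most $e^{-nt^2/2}=e^{-(A+1)K}$.

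Lemma 2 now shows that the expected posterior probability of (A.4) tends to one.

**Step 2: The noise.** Choose a grid in $\Theta$ with mesh $1/(nm\sqrt R)$. It has at most $e^{CK}$ points. For a grid point $\tilde\theta$, let $P_{\tilde\theta}$ be the orthogonal projection onto the span of $g_0$ and all the vectors $g_{\tilde\theta,\eta}$. Its rank is at most $Dm+1$. The bound $\mathbb P(\chi_k^2>x)\le2^{k/2}e^{-x/4}$ and a union bound show that, with probability tending to one,

$$\max_{\tilde\theta}\|P_{\tilde\theta}\xi\|\le C\sqrt K,\qquad\|\xi\|\le2\sigma_0\sqrt n. \tag{A.5}$$

**Step 3: Conclusion.** Suppose that (A.4) and (A.5) hold, and let $\tilde\theta$ be a grid point nearest to $\theta$. By (A.1), $h$ is within $C/\sqrt n$ of $g_{\tilde\theta,\eta}-g_0$, which lies in the range of $P_{\tilde\theta}$. Hence $\langle\xi,h\rangle\le C\sqrt K(\|h\|+1)$. Since $g-Y=h-\xi$,

$$
\begin{aligned}
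\|h\|^2&=\langle\xi,h\rangle+\langle g-Y,h\rangle\\
&\le C\sqrt K(\|h\|+1)+t(\|h\|+\|\xi\|)\|h\|\\
&\le C\sqrt K(\|h\|+1)+t\|h\|^2 .
\end{aligned}
$$

Because $K/n\to0$, we have $t\le1/2$ for large $n$, and therefore $\|h\|^2\le CK$. □

**Remark 1 (Known variance and fractional posteriors).** If $\sigma=\sigma_0$ is known, delete the restriction on $\sigma$ from $U$; nothing else changes. If in addition the likelihood is raised to a fixed power $v\in(0,1)$, as in Liang's proof, then Steps 1–3 are unnecessary. The Jensen argument of Lemma 2 bounds the normalizing constant below by $e^{-AK}$, and

$$\mathbb E_0(p_\lambda/p_0)^v=\exp\{-v(1-v)\|h\|^2/(2\sigma_0^2)\}.$$

The expected fractional posterior mass of $\{\|h\|^2>MK\}$ is thus at most $\sigma_0^2/K+\exp\{AK-v(1-v)MK/(2\sigma_0^2)\}$. This tends to zero for large $M$.

**Remark 2 (Intercept).** If an intercept $\mu$ with a flat prior is included, Theorem 1 holds for the fitted mean $\mu\mathbf 1+g$. Integrating out $\mu$ replaces $Y$, $g$ and $g_0$ by their projections onto the $(n-1)$-dimensional space $\mathbf 1^\perp$. Projection is linear and does not increase norms, so the same proof bounds the centered part of $h$.

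Given $(\theta,\eta,Y)$, the variable $\sqrt n\{\mu-n^{-1}\mathbf 1'(Y-g)\}$ has a centered Student law with $\nu=n-1+2a_\sigma$ degrees of freedom. Its squared scale is $(2b_\sigma+\|e\|^2)/\nu$, where $e$ is the centered part of $\xi-h$, and this is bounded in probability. Since $n^{-1/2}\mathbf 1'\xi$ is also bounded in probability, the constant part of $\mu\mathbf 1+h$ has squared norm $O_P(1)=o_P(K_n)$.

## APPENDIX B. PROOF OF COROLLARY 1

By **A3**, each spline $s_d=B'\eta_d^0$ is bounded and varies by $O(1/m)$ on each knot interval. Applying P3 to $s_d$ gives $W_0=O(1)$. Next apply P3 to $s_d$ minus its value at an endpoint of a knot interval. By P1, this subtraction shifts all coefficients equally, so consecutive coefficients differ by $O(1/m)$. Hence $S_0=O(1/m)$, which gives the stated order of $K_n$.

Under **C1** and **C2**, (2.3-2) gives $K_n=O(n\epsilon_n^2)=o(n)$, and Theorem 1 applies. □

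## APPENDIX C. PROOF OF THEOREM 2

In both parts, $\beta^0=(1,0)'$. We write $\beta=(\beta_1,\beta_2)'$ for the index and $s=B'\eta$ for the spline. Condition **A1** follows from P1, and **B1–B3** are immediate for the ridge functions chosen below.

*Proof of (a).* Take $f(t)=t^{b+1}$, with any standard spline approximant, so that **A2** and **A3** hold. Let the design cycle through $(b+1)m+1$ distinct points $(u,0)$ with $0<u\le1$, one of which is $(1,0)$.

The function $u\mapsto s(\beta_1u)$ has at most $m$ polynomial pieces, each of degree at most $b$. Some $b+2$ of the points therefore lie in one piece. On them, the divided difference of order $b+1$ of $s(\beta_1u)-u^{b+1}$ equals $-1$. So the error at one of these points is bounded away from zero, uniformly in $(\theta,\eta)$. Each point makes up a fixed fraction of the design, which proves the claim. □

*Proof of (b).* The hypotheses imply $m\to\infty$. All statements below are for large $n$.

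Let $f:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2/3]$ and to $1$ on $[5/6,\infty)$. Let $\eta_j^0$ be the value of $f$ at a point of $[-1,1]$ in the support of $B_j$. Then **A2** and **A3** hold with $\kappa=1$, and $B'\eta^0=f$ on $[-1/2,1/2]\cup\{1\}$.

Put

$$\omega=\frac{\Delta}{b+2},\qquad H=\omega\mathbb Z\cap[-1/2,1/2],\qquad k=\lceil\gamma m\Lambda\rceil,$$

where the constant $\gamma\in(0,1)$ is chosen at the end. The other constants do not depend on $\gamma$. The design has three parts:

- the point $(1,0)$, repeated $k$ times;
- a vertical arm, consisting of the points $(0,u)$ with $u\in H$, each repeated $k$ times;
- a horizontal arm, in which the remaining observations are spread as evenly as possible over the points $(u,0)$ with $u\in H$.

We have $|H|\le(b+2)m$ and $km/n\le C\Lambda e^{-\Lambda}\to0$. Hence each horizontal point is repeated at least $cn/m$ times. The true mean is $1$ at $(1,0)$ and $0$ on both arms, and $\delta=0$.

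**Step 1: Nearly vertical indexes fit badly.** Suppose $|\beta_1|\le1/4$. The vertical arm projects to a progression with step in $[\omega/4,\omega]$ that extends beyond $[-0.4,0.4]$. A knot interval containing $\beta_1$ therefore contains $b+1$ of these points, say $t_0,\dots,t_b$. By P3 and P1, $|s(\beta_1)|\le C\max_i|s(t_i)|$. Thus, for a constant $c_1>0$,

$$\|h\|^2\ge k\big\{(s(\beta_1)-1)^2+\max_is(t_i)^2\big\}\ge c_1k.$$

**Step 2: Good fits have little prior mass.** Suppose $\|h\|^2<c_1k$, so that $|\beta_1|>1/4$ by Step 1. The horizontal arm projects to a progression with step in $[\omega/4,\omega]$ that extends beyond $[-1/9,1/9]$. Each knot interval inside $[-1/9,1/9]$ has $b+1$ of these points in its interior.

Let $J$ index the B-splines active on those intervals. It is a block of $\ell+1$ consecutive integers with $\ell\ge m/10$, and it does not depend on $\beta$. By P3,

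$$\sum_{j\in J}\eta_j^2\le C\sum_{u\in H}s(\beta_1u)^2\le C\frac mn\|h\|^2\le C\Lambda e^{-\Lambda}.$$

So the $\ell$ increments within $J$ lie in a ball of radius $r$, where $r^2=C\Lambda e^{-\Lambda}$. Multiplying its volume $\pi^{\ell/2}r^\ell/\Gamma(1+\ell/2)$ by the maximum of the density (A.2) gives

$$\Pi(\|h\|^2<c_1k)\le(C\Lambda e^{-\Lambda})^{\ell/2}\le e^{-m\Lambda/40}.$$

**Step 3: Slightly worse fits have much more prior mass.** Consider the parameters satisfying all of the following:

- $|\beta_1|\le1/n$;
- $|\eta_j|\le m^{-1/2}$ for all $j$;
- $|\eta_j|\le n^{-1/2}$ for the at most $b+2$ B-splines active on a knot interval that meets $[-1/n,1/n]$.

By P1, the horizontal arm contributes at most $1$ to $\|h\|^2$, the vertical arm at most $(b+2)k$, and the point $(1,0)$ at most $4k$. Hence $\|h\|^2\le K$, where $K=(b+7)k$.

The condition on the angle has prior probability at least $1/(\pi n)$. The box of coefficients has volume at least $m^{-m/2}n^{-(b+2)/2}$, and $S(\eta)\le4$ on it. By (A.3) and $k/(m+\log n)\to\infty$,

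$$\Pi(\|h\|^2\le K)\ge e^{-C(m+\log n)}\ge e^{-K}.$$

**Step 4: Conclusion.** Lemma 2 and Step 2 give

$$\mathbb E_0\,\Pi(\|h\|^2<c_1k\mid Y)\le\sigma_0^2/K+\exp\{A(b+7)k-m\Lambda/40\}.$$

This tends to zero once $\gamma$ is small enough that $A(b+7)\gamma<1/40$. □

**Remark 3.** The failure of (2.3-1) does not depend on letting the design change with $n$. Choose $n_1<n_2<\cdots$ with $n_{i-1}\le m_{n_i}$. At stage $i$, keep the earlier points and place the new ones as above. The earlier points can only increase $\|h\|^2$ in Steps 1 and 2, and they add at most $4m=o(k)$ in Step 3. The conclusion of (b) then holds along $(n_i)$ for a single sequence $X_1,X_2,\dots$

Part (b) also holds for the posteriors of Remark 1. There $\mathbb E_0(p_\lambda/p_0)^v\le1$, so the bound in Step 4 remains valid.
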